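# The Sharp Trade-off Between Samples and Space for Symmetric Continuous Properties

Claude

*Autonomous unpublished manuscript*

**Abstract:** How many extra i.i.d. samples does a distribution tester need when it cannot store them? We answer this question, including the leading constant, for one-pass testing of every symmetric $(\epsilon,\delta)$-weakly-continuous property of a distribution on $[n]$. Let $f$ be the sample complexity with unlimited memory, and suppose $(\ln n/\delta)^{\omega(1)}\le s\le f$. Then $(1+o(1))f\ln f/\ln s$ samples are necessary and sufficient with $s$ bits. As in Valiant's Canonical Testing Theorem, the comparison allows the thresholds of the test to move by $\epsilon$.

This law follows from a description of what a stream reveals. With $m$ samples and $s\le m$ bits, one can estimate the function $x\mapsto x^{-1}\sum_i\sin^2\sqrt{xp_i}$ up to $x\approx m\ln s$, and this is all that can be learned about such properties. The method also gives sharp constants when memory is unlimited. For fixed $\epsilon<1/2$, estimating the support size within $\epsilon n$, when all nonzero probabilities are at least $1/n$, takes $(1+o(1))\,n\ln^2(1/2\epsilon)/(4\ln n)$ samples.

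**Keywords:** data streams, property testing, sample–space trade-offs

## 1 Introduction

Suppose that independent samples from an unknown distribution $p$ on $[n]$ arrive one at a time, and that we wish to decide whether some quantity $\pi(p)$ is small or large. Chien, Ligett and McGregor [7] argued that the memory used for such a task deserves as much attention as the number of samples.

They considered the properties that are symmetric and weakly continuous, a class that includes entropy and distance to uniformity. Starting from Valiant's canonical tester [18], they gave a general trade-off. Up to factors of $n^{o(1)}$ and the continuity parameter, the space can be divided by any factor if the number of samples is multiplied by the same factor. They asked whether this is optimal, and gave evidence that it is not. This leaves the following question.

*For a given symmetric continuous property, how many samples are needed with $s$ bits of memory?*

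We show that one curve answers the question for all of these properties. We describe our three results and then the earlier work.

**1) The Trade-off**

Let $\pi$ be symmetric and $(\epsilon,\delta)$-weakly-continuous, with sample complexity $f$. For $(\ln n/\delta)^{\omega(1)}\le s\le f$, the number $m$ of samples needed by a one-pass algorithm with $s$ bits satisfies
$$m\ln s=(1\pm o(1))\,f\ln f .$$
In the upper bound, $f$ refers to thresholds moved inward by $\epsilon$. In the lower bound they are moved outward by $\epsilon$. Theorem 5.2 is the precise statement.

In this sense, $\sqrt f$ bits cost a factor of two in samples, and $f^{1/10}$ bits cost a factor of ten, whatever the property. The lower bound holds for each property individually.

**2) What a Stream Reveals**

Define the *spectrum* of $p$ to be
$$S_p(x)=\frac1x\sum_{i=1}^n\sin^2\sqrt{xp_i},\qquad x>0 .$$
When $\min\{m,s\}\ge(\ln n/\delta)^{\omega(1)}$, a simple algorithm estimates $S_p(x)$ for all $x\le(1-o(1))\,m\ln\min\{m,s\}$ (Theorem 3.1). Conversely, suppose that two spectra nearly agree slightly beyond this point. Then the two distributions have small perturbations that no algorithm with these resources can tell apart (Theorem 4.1).

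We obtain a canonical tester that loses only a factor $1+o(1)$ in samples (Theorem 5.1). Even without a memory constraint, this improves on the factor $2^{O(\sqrt{\log n})}\,\mathrm{poly}(1/\delta)$ in [18].

**3) Support Size**

Support size estimation is a standard benchmark for the area [14, 16]. Wu and Yang [20] showed that error $\epsilon n$ takes $\Theta(n\log^2(1/\epsilon)/\log n)$ samples when nonzero probabilities are at least $1/n$. We show that for fixed $\epsilon<1/2$ and $s=(\ln n)^{\omega(1)}$, the answer is
$$(1+o(1))\,\frac{n\ln^2(1/2\epsilon)}{4\ln\min\{s,n\}} .$$
Here there is no slack in $\epsilon$ (Theorem 6.1). To our knowledge, the leading constant was not known even for unlimited memory.

**4) Data Streams and Earlier Techniques**

Trade-offs have been studied for collision probability [8], for uniformity and closeness [6, 9], and for entropy [1, 4]. The closest result is a recent preprint [12] that determines the streaming sample complexity of entropy up to constant factors. In particular, it shows that $n^u$ bits cost a factor $\Theta(1/u)$ at fixed accuracy. Our results concern all symmetric continuous properties and identify the constant.

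With unlimited memory, polynomial approximation and moment matching give optimal rates for many properties [11, 16, 17, 19, 20], and profile maximum likelihood attains several of them at once [2]. We use the same duality between estimators and pairs of priors, with band-limited functions of $\sqrt{p_i}$ in place of polynomials. Polyanskiy and Wu [13] earlier used complex analysis to obtain sharp exponents for related problems.

Our algorithm stores a few samples and counts their repetitions, as in [1, 5]. Our memory bound tracks the divergence between the laws of the memory state, in the spirit of [9, 15], and uses a form of Chang's inequality [10].

**Notation:** We write $\mathrm{Poi}(\lambda;j)=e^{-\lambda}\lambda^j/j!$ and $\operatorname{sinc}z=(\sin z)/z$. The Fourier transform of a measure or function is $\hat\nu(\omega)=\int e^{-i\omega z}d\nu(z)$. Distances between distributions on $[n]$ are in $L_1$.

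## 2 Background and Preliminaries

An *$(m,s)$-algorithm* reads at most $m$ samples in one pass and keeps $s$ bits between samples. We allow $s=\infty$. An update may depend arbitrarily on the state, the sample, its position and random coins. As in [7], we do not charge for post-processing the final state. An algorithm must succeed with probability at least $2/3$.

**Definition 2.1** ([18])**.** *A real function $\pi$ of distributions on $[n]$ is* symmetric *if it is invariant under relabeling. It is* $(\epsilon,\delta)$-weakly-continuous *if $\|p-q\|_1\le\delta$ implies $|\pi(p)-\pi(q)|\le\epsilon$.*

**Definition 2.2.** *For $B>0$, let $d_B(p,q)=\sup_{0<x\le B}|S_p(x)-S_q(x)|$.*

**Parameters.** Fix $n\ge2$ and $\gamma,\delta\in(0,1/2]$. The number $\gamma$ is the relative error that we allow in the sample size. Let $C_0$ and $C_1$ be sufficiently large absolute constants. Let $Q$ be the least even integer that is at least $C_0\ln n/(\gamma\delta)$, and put
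$$\zeta=Q^{-20},\qquad k=\ln\min\{m,s\}.$$
We call $(m,s)$ *admissible* if
$$m\le n^2\qquad\text{and}\qquad\min\{m,s\}\ge Q^{C_1/\gamma}.$$

For an admissible pair we have $2k\le Q\le n$, and $e^{-\gamma k/8}$ is smaller than any fixed power of $1/Q$ that we will need. Until Section 6, implied constants are absolute unless we say otherwise. A quantity is *negligible* if it is at most $n^{O(1)}e^{-Q}$. Every such quantity below is at most $n^{-20}$.

### 2.1 Root Histograms

The *root histogram* of a nonnegative vector $v$ is the even measure
$$h_v=\tfrac12\sum_i\left(\delta_{\sqrt{v_i}}+\delta_{-\sqrt{v_i}}\right),$$
where $\delta_z$ is a unit mass at $z$. Since $\hat h_p(\omega)=n-\frac{\omega^2}{2}S_p(\omega^2/4)$,
$$d_B(p,q)\le\zeta\iff|\hat h_p(\omega)-\hat h_q(\omega)|\le\zeta\omega^2/2\ \text{ for all }|\omega|\le2\sqrt B. \tag{1}$$

For a signed measure $\nu$, define the seminorm
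$$\|\nu\|_*=\int_0^\infty|\nu(\{z:z^2>x\})|\,dx .$$
It satisfies $|\int z^2d\nu|\le\|\nu\|_*\le\int z^2\,d|\nu|$. For vectors $v,w$ of equal length, $\|h_v-h_w\|_*$ is the $L_1$ distance between their sorted versions.

## 3 Estimating the Spectrum

---

**Algorithm 1** Spectrum$(m,s)$

Set $K=\lceil e^{(1-\gamma/4)k}\rceil$, $m_1=\gamma m/8$, $m_2=(1-\gamma/2)m$ and $\theta=Q^{42}$. Abort if more than $m$ samples are needed.

1. Store the first $K$ samples $X_1,\dots,X_K$.
2. Read a Poisson number of samples with mean $m_1$. For each stored label $i$, record its count $N'_i$.
3. Read a Poisson number of samples with mean $m_2$. For each stored label $i$, record its count $N_i$.
4. Let $\tilde S(x)$ be the average, over $i=X_1,\dots,X_K$, of the following value:
   - $\operatorname{sinc}^2\sqrt{xN_i'/m_1}$ if $N'_i\ge\theta$;
   - $c_{x/m_2}(N_i)$ otherwise, with $c$ as in Lemma 3.2.

---

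**Theorem 3.1.** *If $(m,s)$ is admissible, then Algorithm 1 is an $(m,s)$-algorithm. With probability at least $9/10$, it satisfies $|\tilde S(x)-S_p(x)|\le\zeta/2$ simultaneously for all $0<x\le(1-\gamma)mk$.*

Observe that $S_p(x)$ is the mean of $\operatorname{sinc}^2\sqrt{xp_i}$ when $i$ is drawn from $p$. The next lemma estimates this quantity without bias, with variance roughly $e^{x/m}$. Averaging over almost $s$ labels controls the variance as long as $x<m\ln s$.

**Lemma 3.2.** *For $t\ge0$, define $c_t(j)$ by*
$$e^\lambda\operatorname{sinc}^2\sqrt{t\lambda}=\sum_{j\ge0}c_t(j)\lambda^j/j!.$$
*Then $\sum_jc_t(j)\mathrm{Poi}(\lambda;j)=\operatorname{sinc}^2\sqrt{t\lambda}$, and $|c_t(j)|\le3\sqrt{j+1}\,e^{t/2}$.*

*Proof.* The function being expanded is entire, so the identity is immediate. Also $c_t(0)=1$.

For $j\ge1$, consider the circle $|\lambda|=j$ and write $y=|\mathrm{Im}\sqrt\lambda|$. Then $\mathrm{Re}\,\lambda=j-2y^2$. Since $|\operatorname{sinc}z|\le e^{|\mathrm{Im}\,z|}$, the function has modulus at most
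$$\exp(j-2y^2+2\sqrt t\,y)\le e^{j+t/2}.$$
Cauchy's estimate and $j!\le e\sqrt j\,(j/e)^j$ finish the proof. ∎

*Proof of Theorem 3.1.* The labels and counters take $O(K\log n)\le e^k\le s$ bits. The expected number of samples requested is at most $(1-\gamma/4)m$. By Chebyshev's inequality, the algorithm aborts with probability at most $1/100$. We analyze it without aborting. The counts $N'_i,N_i$ are then defined for all $i\in[n]$, and they are independent of each other and of the stored labels.

Call $i$ *heavy* if $N'_i\ge\theta$, and *light* otherwise. By Chernoff and union bounds, the following hold with probability at least $99/100$:

- every heavy $i$ has $|N'_i/m_1-p_i|\le\zeta p_i/100$;
- every light $i$ has $m_1p_i\le2\theta$, and hence $p_i\le Q^{43}/m$.

Fix counts $N'$ with these properties.

*Heavy labels.* For every $x$, the function $\operatorname{sinc}^2\sqrt{xp}$ is 2-Lipschitz in $\ln p$. Replacing $N_i'/m_1$ by $p_i$ therefore changes $\tilde S(x)$ by at most $\zeta/25$.

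Heavy labels have $p_i\ge1/m$. Group them into $Q^{O(1)}$ bins of width $\zeta/100$ according to $\ln p_i$. Rounding within bins changes each of $\tilde S(x)$ and $S_p(x)$ by at most $\zeta/50$. The frequencies of the bins among the stored labels have expected $L_1$ error at most $Q^{O(1)}/\sqrt K$. This error is at most $\zeta/10$ with probability at least $99/100$.

*Light labels.* Let $\tilde u_j$ be the fraction of $X_1,\dots,X_K$ that are light and have second count $j$. Its mean is
$$u_j=\sum_{i\text{ light}}p_i\,\mathrm{Poi}(m_2p_i;j).$$
By Lemma 3.2, $\sum_jc_{x/m_2}(j)u_j$ is exactly the light labels' contribution to $S_p(x)$. Conditioning on the counts $N$ gives
$$\mathrm{Var}\,\tilde u_j\le\frac{u_j}K+\sum_{i\text{ light}}p_i^2\,\mathrm{Poi}(m_2p_i;j)\le\frac{2Q^{43}u_j}{K}.$$
We have $\sum_j(j+1)^3u_j\le Q^{O(1)}$, so Cauchy–Schwarz gives $\sum_j\sqrt{(j+1)u_j}\le Q^{O(1)}$. In our range, $x/m_2\le(1-\gamma/2)k$. Thus
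$$\mathbb E\sup_x\Big|\sum_jc_{x/m_2}(j)(\tilde u_j-u_j)\Big|\le Q^{O(1)}\frac{e^{(1-\gamma/2)k/2}}{\sqrt K}\le Q^{O(1)}e^{-\gamma k/8}.$$
The supremum is at most $\zeta/10$ with probability at least $99/100$. Adding the errors and the failure probabilities proves the theorem. ∎

## 4 Blindness Beyond the Band

Let $\mathcal N(p)$ be the set of distributions on $[n]$ within distance $\delta$ of a relabeling of $p$. This section proves the converse of Theorem 3.1.

**Theorem 4.1.** *Let $(m,s)$ be admissible, let $B=(1+\gamma)mk$, and suppose $d_B(p,q)\le\zeta$. Then no $(m,s)$-algorithm distinguishes $\mathcal N(p)$ from $\mathcal N(q)$.*

The proof has three steps.

1. A small machine cannot detect a small change in the law of Poisson counts, provided the mean is unchanged. This holds however many elements are affected (Lemma 4.2).
2. Poisson sampling damps frequency $\omega$ of a root histogram by $e^{-\omega^2/8m}$. At the edge of the band this factor is about $e^{-k/2}$. The remaining difference can be hidden among added elements of small total probability (Lemma 4.3).
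3. We perturb $p$ and $q$ so that their heavy parts coincide and their light parts agree almost exactly on the band.

### 4.1 Indistinguishable Streams

We generate streams in continuous time. An element with *count law* $P$ draws $j$ from $P$ and arrives at $j$ independent uniform times in $[0,1]$. Different elements are independent.

**Lemma 4.2.** *Let $P$ have mean $l>0$ and satisfy $|P(j)/\mathrm{Poi}(l;j)-1|\le\eta\le1/3$ for all $j$. A deterministic machine with $W$ states reads the arrivals of finitely many elements, interleaved with a fixed timed sequence of other symbols. Compare the case where all these elements have count law $P$ with the case where all have count law $\mathrm{Poi}(l)$. The two laws of the final state have total variation distance at most $3\eta\sqrt{l\ln W}$.*

*Proof.* Call the Poisson case the null. Put $r(j)=P(j)/\mathrm{Poi}(l;j)$. If an element has arrived $j$ times by time $\tau$, the likelihood ratio of its history is
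$$L_\tau(j)=\mathbb E\,r\big(j+\mathrm{Poi}(l(1-\tau))\big)\in[1-\eta,1+\eta].$$
Fix $\tau$. Let $j_i$ be the count of element $i$ so far, and set $H_i=L_\tau(j_i+1)/L_\tau(j_i)$. Under $P$, the $H_i$ are independent and satisfy $|H_i-1|\le3\eta$. Moreover,
$$\mathbb E_PH_i=\mathbb E\,r(1+\mathrm{Poi}(l))=\frac1l\sum_jjP(j)=1.$$

Let $M_\tau$ be the state, and put $b_i(u)=\mathbb E_P[H_i-1\mid M_\tau=u]$. Jensen's inequality and Hoeffding's lemma give
$$\Pr_P[M_\tau=u]\,e^{\|b(u)\|_2^2/9\eta^2}\le\mathbb E_P\,e^{\sum_ib_i(u)(H_i-1)/9\eta^2}\le e^{\|b(u)\|_2^2/18\eta^2}.$$
Taking logarithms and averaging over $u$,
$$\mathbb E_P\|b(M_\tau)\|_2^2\le18\eta^2\ln W. \tag{2}$$

Let $Y$ be the timed arrivals in $(\tau,\tau+\xi]$, with $y_i$ arrivals of element $i$. Under the null, $Y$ is independent of the past. Given the past, its likelihood ratio is $\prod_iL_{\tau+\xi}(j_i+y_i)/L_\tau(j_i)$. This ratio is:

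- $1+O(\xi)$ if nothing arrives;
- $H_i+O(\xi)$ if the only arrival is of element $i$, an event of null probability at most $l\xi$;
- $O(1)$ otherwise, an event of null probability $O(\xi^2)$.

Here the constants may depend on $l$ and the number of elements, but not on $\tau$ or $\xi$. Average the ratio over the past given $M_\tau=u$. The conditional law of $Y$ then has $\chi^2$-divergence from the null, and hence KL divergence, at most $l\xi\|b(u)\|_2^2+O(\xi^2)$.

The state $M_{\tau+\xi}$ is a function of $(M_\tau,Y)$. By the chain rule, data processing and (2), the KL divergence between the two laws of the state grows by at most $18l\eta^2\xi\ln W+O(\xi^2)$. Sum over $1/\xi$ intervals, let $\xi\to0$, and apply Pinsker's inequality. ∎

The next lemma turns agreement on the band into a lower bound. We will use it again in Section 6.

**Lemma 4.3.** *Let $(m,s)$ be admissible with $m\le Q^{10}n$. Let $v$ be a nonnegative vector with $n_0$ entries. Let $\alpha,\beta$ be even nonnegative measures on $\{z^2\le Q^{13}/m\}$, of equal total mass at most $n-n_0-n/Q^2$. Suppose that:*

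*(a) $|\hat\alpha(\omega)-\hat\beta(\omega)|\le n^{-6}\omega^2$ whenever $\omega^2\le4(1+\gamma/2)mk$;*

*(b) $\|v\|_1+\int z^2d\alpha$ and $\|v\|_1+\int z^2d\beta$ lie in $[1-\gamma/20,\,2]$.*

*Then there is an even nonnegative measure $\mu$ on $\{0\}\cup\{z^2\ge1/(2m)\}$ with the following properties. Let $w^\alpha$ consist of $v$ followed by $n-n_0$ independent entries $Z^2$, where $Z$ has law $(\alpha+\mu)/(n-n_0)$. Define $w^\beta$ in the same way.*

*(i) With probability at least $99/100$, $\|h_{w^\alpha}-h_v-\alpha\|_*\le1/Q$. The same holds for $\beta$.*

*(ii) For any $(m,s)$-algorithm, the laws of its output on the random sources $w^\alpha/\|w^\alpha\|_1$ and $w^\beta/\|w^\beta\|_1$ have total variation distance at most $1/10$. (A zero vector may be normalized arbitrarily.)*

*Proof.* Put
$$n_1=n-n_0,\qquad m'=(1+\gamma/8)m,\qquad J=Q^{14},\qquad M=m/Q^{31}.$$
For each $l=1,\dots,J$, let $\mu$ split mass $M$ equally between $\pm\sqrt{l/m'}$. This uses mass $JM\le n/Q^2$. Add an atom at zero so that $\alpha+\mu$ has mass $n_1$.

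*Concentration.* We have $\int z^2d\mu\le Q^{-3}$. The number of random entries exceeding $x$ is binomial with mean at most $3/x$, and it is zero for $x>J/m$. Hence
$$\mathbb E\|h_{w^\alpha}-h_v-\alpha-\mu\|_*\le\int_0^{J/m}\sqrt{3/x}\,dx=2\sqrt{3J/m}.$$
Markov's inequality gives (i).

*Poissonization.* Given $w$, let element $i$ have count law $\mathrm{Poi}(m'w_i)$. The labels, in order of arrival, are i.i.d. samples from $w/\|w\|_1$. On the event in (i), the expected number of arrivals is at least $(1+\gamma/20)m$. So at least $m$ samples arrive except with total probability $1/50$.

It therefore suffices to bound the distance by $1/20$ when the algorithm reads these timed streams and ignores arrivals after the $m$th. If $s>m$, replace the algorithm by one that stores its whole input. Fix its coins and add a sample counter to its state. This gives a deterministic machine with $\ln W\le Qe^k$.

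*Comparing count laws.* Put $F_j(z)=\mathrm{Poi}(m'z^2;j)$. After averaging over $w$, each of the last $n_1$ elements has count law
$$P^\alpha(j)=\frac1{n_1}\int F_j\,d(\alpha+\mu),$$
or the corresponding law $P^\beta$. Let $\Delta=n_1(P^\beta-P^\alpha)$.

Since $\mathrm{Poi}(\lambda;j)\le\min\{1,(j+1)/\lambda\}$,
$$|F_j(x+iy)|=e^{2m'y^2}\mathrm{Poi}\big(m'(x^2+y^2);j\big)\le e^{2m'y^2}\min\Big\{1,\frac{j+1}{m'x^2}\Big\}.$$
Shifting the Fourier integral to the line $\mathrm{Im}\,z=-\omega/(4m')$ gives
$$|\hat F_j(\omega)|\le4\sqrt{(j+1)/m'}\;e^{-\omega^2/8m'}.$$

Now $\Delta(j)=\frac1{2\pi}\int\hat F_j\,(\hat\beta-\hat\alpha)\,d\omega$. Let $t=(1+\gamma/4)k$. For $\omega^2\le4m't$, hypothesis (a) applies. For other $\omega$, we use $|\hat\beta-\hat\alpha|\le\omega^2$, which follows from (b) and the equality of masses. Thus for $j\le J$,
$$|\Delta(j)|=O\Big(\sqrt J\,m\big(n^{-6}+\sqrt t\,e^{-t/2}\big)\Big)\le Q^{O(1)}m\,e^{-t/2}. \tag{3}$$

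We also have $\sum_j\Delta(j)=0$. Letting $\omega\to0$ in (a) gives $|\sum_jj\Delta(j)|\le2m'n^{-6}=O(n^{-4})$. Finally, $m'z^2\le J/10$ on the supports of $\alpha$ and $\beta$, so $\sum_{j>J}j|\Delta(j)|$ is negligible.

*Hiding the difference.* Let $e_j$ be the unit sequence at $j$. For $1\le l<J$, define
$$\Gamma_l=\sum_{j=l+1}^J(j-l)\Delta(j),\qquad\Delta_l=\Gamma_l\,(e_{l-1}-2e_l+e_{l+1}).$$
Each $\Delta_l$ has zero sum and zero first moment. The sequence $\sum_l\Delta_l$ agrees with $\Delta$ at $2,\dots,J$ and vanishes beyond $J$. The three facts following (3) then give
$$\Big\|\Delta-\sum_l\Delta_l\Big\|_1=O(n^{-4}). \tag{4}$$

For $|j-l|\le1$ we have $\mathrm{Poi}(l;j)\ge1/(6J)$. By (3), the sequence $\mathrm{Poi}(l)+\Delta_l/M$ is therefore a probability law that satisfies Lemma 4.2 with $\eta\le Q^{O(1)}e^{-t/2}$.

The mixture $P^\alpha$ contains each $\mathrm{Poi}(l)$ as a component of weight $M/n_1$. Replace these components by $\mathrm{Poi}(l)+\Delta_l/M$, one at a time. To analyze one replacement, condition on the set of elements that chose that component and on the arrivals of all other elements. Lemma 4.2 then applies. Together, the replacements move the law of the final state by at most
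$$3J\eta\sqrt{J\ln W}\le Q^{O(1)}e^{(k-t)/2}=Q^{O(1)}e^{-\gamma k/8}\le1/100.$$
By (4), passing from the resulting count law to $P^\beta$ for all $n_1$ elements costs a further $O(n^{-4})$. This proves (ii). ∎

### 4.2 Perturbing the Two Distributions

Let $p,q,B$ be as in Theorem 4.1. Put $\Omega=2\sqrt B$ and $h=h_p-h_q$, and let $N_p(z)=|\{i:\sqrt{p_i}>z\}|$. We first show that the band determines the large probabilities. We will use the fact that $\operatorname{sinc}(az/Q)^Q$ is the Fourier transform of a probability measure on $[-a,a]$.

**Lemma 4.4.** *With $z_0=Q^4/\Omega$,*
$$\int_{z_0}^\infty|N_p(z)-N_q(z)|\,2z\,dz=O(Q^{-2}).$$

*Proof.* Fix $z\in[z_0,1]$ and let $a=Q^4/z\le\Omega$. Let $U(u)$ be the probability density proportional to $\operatorname{sinc}(au/Q)^Q$. Its normalizing factor is at most $a$, so its mass outside $|u|\le Q^2/a=z/Q^2$ is negligible.

Let $G=\mathbf 1_{[-z,z]}*U$. Then $\hat G$ is supported on $[-a,a]$, and $|\hat G(\omega)|\le2/|\omega|$. By (1),
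$$\Big|\int G\,dh\Big|\le\zeta a^2=\zeta Q^8/z^2.$$
Up to negligible error, both $N_p(z)$ and $n-\int G\,dh_p$ lie between $N_p((1+Q^{-2})z)$ and $N_p((1-Q^{-2})z)$. The same holds for $q$. So $|N_p(z)-N_q(z)|$ is at most $\zeta Q^8/z^2$, plus the lengths of these two intervals, plus a negligible term.

Integrate against $2z\,dz$. The first term contributes at most $2\zeta Q^8\ln\Omega=O(Q^{-2})$. Since $\int_0^\infty N_p(cz)\,2z\,dz=c^{-2}$, each interval contributes $O(Q^{-2})$. ∎

*Proof of Theorem 4.1.* If $nz_0^2\le Q^{-2}$, then Lemma 4.4 gives $\|h\|_*\le\delta$. In that case $p$ lies in both neighborhoods and the theorem holds. We may therefore assume $\Omega^2\le Q^{10}n$. In particular, $m\le Q^{10}n$.

*Choosing a cut.* Put $y=Q^6/\Omega$ and $\rho=Q^3/\Omega$. Note that $y^{-2}\le n/Q^2$. Choose $z_1$ uniformly in $[y,2y]$. By Lemma 4.4, the expectation of $z_1^2|N_p(z_1)-N_q(z_1)|$ is $O(Q^{-2})$.

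At most $8/y^2$ of the numbers $\sqrt{p_i},\sqrt{q_i}$ are at least $y/2$. Each of them is within $2\rho$ of $z_1$ with probability at most $4\rho/y$. We can therefore fix $z_1$ so that:

- $z_1^2|N_p(z_1)-N_q(z_1)|=O(Q^{-2})$;
- only $O(Q^{-3}y^{-2})$ of the numbers $\sqrt{p_i},\sqrt{q_i}$ are within $2\rho$ of $z_1$.

Use superscripts $L$ and $H$ for restriction to $|z|\le z_1$ and $|z|>z_1$. The first condition and Lemma 4.4 give $\|h^H\|_*=O(Q^{-2})$.

*Removing the band.* Define
$$V(z)=\frac{\sin((1-1/Q)\Omega z)}{\pi z}\,\operatorname{sinc}(\Omega z/Q^2)^Q.$$
Its transform takes values in $[0,1]$. It equals one for $|\omega|\le(1-2/Q)\Omega$ and vanishes for $|\omega|>\Omega$. Also, $\int_{|z|>\rho}(1+z^2)|V|$ is negligible, and $\|V\|_1=O(\ln Q)\le Q$.

Let $\chi=h^L*V$, viewed as a signed measure. The transform of $h^L-\chi$ vanishes for $|\omega|\le(1-2/Q)\Omega$. We claim that
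$$|\chi|(\mathbb R)=O(Q^{-2}y^{-2}). \tag{5}$$

On $|z|\le z_1-\rho$, the function $\chi$ differs from $h*V$ by a negligible amount in $L_1$. By (1), $|h*V|\le\zeta\Omega^3$ everywhere. The integral of $|h*V|$ over this region is thus at most $4y\zeta\Omega^3=4Q^{-2}y^{-2}$.

On $|z|>z_1-\rho$, the atoms of $h^L$ of modulus at most $z_1-2\rho$ contribute negligibly. The remaining atoms contribute $O(Q^{-3}y^{-2})\|V\|_1$. This proves (5).

Move the part of $\chi$ outside $[-3y,3y]$ to the origin, and call the result $\chi'$. The absolute second moment of this part is negligible, so the transform changes by at most $n^{-6}\omega^2$. Write $\chi'=\chi'_+-\chi'_-$ for the decomposition into positive and negative parts. By (5), $|\chi'|$ has mass $O(n/Q^4)$ and second moment $O(Q^{-2})$.

*Applying Lemma 4.3.* Let $v$ list the entries of $p$ that exceed $z_1^2$. There are $n_0\le n/Q^2$ of them. Set
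$$\alpha=(1-1/Q)(h_p^L+\chi'_-),\qquad\beta=(1-1/Q)(h_q^L+\chi'_+).$$
Then $\alpha-\beta=(1-1/Q)(h^L-\chi')$. The masses are equal, and they are at most
$$(1-1/Q)(n+O(n/Q^4))\le n-n_0-n/Q^2.$$
Both supports lie in $z^2\le9y^2\le Q^{13}/m$. Hypothesis (a) holds because $(1-2/Q)^2(1+\gamma)\ge1+\gamma/2$. Our bounds on $\chi'$ and $h^H$ give
$$\|h_v+\alpha-h_p\|_*\le2/Q,\qquad\|h_v+\beta-h_q\|_*\le2/Q,$$
which implies (b).

By part (i) of the lemma, with probability at least $99/100$ the vector $w^\alpha$ is within $3/Q$ of a relabeling of $p$. Normalizing moves it by at most another $3/Q$, so the normalized vector lies in $\mathcal N(p)$. The same holds for $w^\beta$ and $q$. A successful tester would have acceptance probabilities differing by more than $3/10$ on these two random sources. This contradicts part (ii). ∎

## 5 Property Testing

Let $\pi$ be symmetric and $(\epsilon,\delta)$-weakly-continuous. The *$(a,b)$-problem* is to distinguish $\pi<a$ from $\pi>b$. Define its *bandwidth* by
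$$B(a,b)=\sup\{B:\ d_B(p,q)\le\zeta\text{ for some }p,q\text{ with }\pi(p)<a,\ \pi(q)>b\},$$
with $\sup\emptyset=0$. This quantity does not depend on $m$ or $s$.

The *canonical streaming tester* runs Algorithm 1. It answers "$\pi>b$" exactly when some $q$ with $\pi(q)>b$ satisfies $|S_q-\tilde S|\le\zeta/2$ on $(0,(1-\gamma)mk]$.

**Theorem 5.1** (Canonical Streaming Tester)**.** *Let $(m,s)$ be admissible, and let $k=\ln\min\{m,s\}$.*

1. *If $(1-\gamma)mk>B(a,b)$, then the canonical streaming tester solves the $(a,b)$-problem.*
2. *If $(1+\gamma)mk<B(a,b)$, then no $(m,s)$-algorithm solves the $(a+\epsilon,b-\epsilon)$-problem.*

*Proof.* For the first part, assume the conclusion of Theorem 3.1. If $\pi(p)>b$, then $q=p$ makes the tester answer correctly. If $\pi(p)<a$, a wrong answer would give a $q$ with $\pi(q)>b$ and $d_{(1-\gamma)mk}(p,q)\le\zeta$. This contradicts the definition of the bandwidth.

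For the second part, choose $p,q$ with $\pi(p)<a$, $\pi(q)>b$ and $d_{(1+\gamma)mk}(p,q)\le\zeta$. By symmetry and continuity, $\pi<a+\epsilon$ on $\mathcal N(p)$ and $\pi>b-\epsilon$ on $\mathcal N(q)$. Apply Theorem 4.1. ∎

Eliminating the bandwidth gives the trade-off in terms of ordinary sample complexity.

**Theorem 5.2** (Sharp Trade-off Theorem)**.** *There is an absolute constant $C$ for which the following holds. Let $\gamma,\delta\in(0,1/2]$, let $\pi$ be symmetric and $(\epsilon,\delta)$-weakly-continuous, and let $b-a\ge4\epsilon$. Let $f_-$ and $f_+$ be the sample complexities, with unlimited memory, of the $(a-\epsilon,b+\epsilon)$-problem and the $(a+\epsilon,b-\epsilon)$-problem. Suppose that*
$$\left(\frac{\ln n}{\gamma\delta}\right)^{C/\gamma}\le s\le f_- .$$
*Then the least number $m_s$ of samples with which an $s$-bit algorithm solves the $(a,b)$-problem satisfies*
$$(1-\gamma)\frac{f_-\ln f_-}{\ln s}\ \le\ m_s\ \le\ (1+\gamma)\frac{f_+\ln f_+}{\ln s}.$$

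*Proof.* Learning $p$ within distance $\delta$ shows that $f_+\le10n/\delta^2$. Combining this with $s\le f_-\le f_+$ and the lower bound on $s$ gives $2f_+\ln f_+\le n^2$ when $C$ is large. We apply Theorem 5.1, and define bandwidths, with $\gamma/4$ in place of $\gamma$. All pairs used below are then admissible.

Part 2, with $f_+$ samples and unlimited memory, gives $B(a,b)\le(1+\gamma/4)f_+\ln f_+$. Take $m=\lfloor(1+\gamma)f_+\ln f_+/\ln s\rfloor$. Then $m\ge s$ and $(1-\gamma/4)m\ln s>B(a,b)$. Part 1 gives the upper bound.

For the lower bound, note that $m_s\ge f_-\ge s$. Part 2 gives
$$B(a-\epsilon,b+\epsilon)\le(1+\gamma/4)\,m_s\ln s.$$
Since $f_--1$ samples do not suffice for the $(a-\epsilon,b+\epsilon)$-problem, part 1 with unlimited memory gives
$$B(a-\epsilon,b+\epsilon)\ge(1-\gamma/4)(f_--1)\ln(f_--1).$$
Combining these inequalities finishes the proof. ∎

**Remark:** The movement of the thresholds can be very small. For entropy and for distance to uniformity we may take $\delta=1/\ln^2n$ and $\epsilon=o(1)$. The theorem then applies with $\gamma=o(1)$ whenever $(\ln n)^{\omega(1)}\le s\le f_-$.

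## 6 Support Size

In this section we consider distributions on $[n]$ whose nonzero probabilities are at least $1/n$.

**Theorem 6.1.** *Fix $0<\epsilon<1/2$. Let $s=s(n)$ satisfy $\ln s/\ln\ln n\to\infty$, where $s=\infty$ is allowed. The least number of samples with which an $s$-bit algorithm estimates the support size within $\epsilon n$ is*
$$(1+o(1))\,\frac{n\ln^2(1/2\epsilon)}{4\ln\min\{s,n\}}.$$

Both bounds come from the classical extremal function for approximating $1/(1+y^2)$ by entire functions of exponential type; see Akhiezer [3]. We derive the facts that we need. For $\sigma>0$, put
$$A(y)=(1-y^2)\cos\sigma y-2y\sin\sigma y,\qquad D(y)=(1-y^2)\sin\sigma y+2y\cos\sigma y.$$
Then $A\pm iD=e^{\pm i\sigma y}(1\pm iy)^2$. For real $y$, this gives
$$A=(1+y^2)\cos\varphi,\qquad D=(1+y^2)\sin\varphi,\qquad\text{where }\varphi(y)=\sigma y+2\arctan y.$$
Also, $A(\pm i)=2e^\sigma$ and $D(\pm i)=\pm2ie^\sigma$.

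**Lemma 6.2.** *There are even nonnegative measures $\alpha_0,\beta_0$ on $\{0\}\cup\{|z|\ge1\}$, each with second moment one, such that $\hat\alpha_0=\hat\beta_0$ on $[-\sigma,\sigma]$, $\alpha_0(\{0\})=0$ and $\beta_0(\{0\})=e^{-\sigma}$.*

*Proof.* Off the real axis, $A+iD$ and $A-iD$ have different moduli. So the zeros of $D$ are the real points $y_j$ with $\varphi(y_j)=j\pi$, for $j\in\mathbb Z$. Put $z_j=\sqrt{1+y_j^2}$. Then $D'(y_j)=(-1)^j(\sigma z_j^2+2)$. Let $a_j=1/(z_j^2(\sigma z_j^2+2))$.

Suppose $E$ is even and entire, with $|E(y)|=O((1+|y|^2)e^{\sigma|\mathrm{Im}\,y|})$. Integrate $E/((1+y^2)D)$ around the centered square of half-side $(N+\frac12)\pi/\sigma$, where $N$ is a large integer. On this square, $|D(y)|$ is at least a constant times $|y|^2e^{\sigma|\mathrm{Im}\,y|}$. The integral therefore tends to zero as $N\to\infty$. Summing the residues at the $y_j$ and at $\pm i$ gives
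$$\sum_j(-1)^ja_jE(y_j)=\tfrac12e^{-\sigma}E(i).$$

Apply this to $\cos(\omega\sqrt{1+y^2})$ with $|\omega|\le\sigma$, to $A$, and to $1+y^2$. We obtain
$$\sum_j(-1)^ja_j\cos\omega z_j=\tfrac12e^{-\sigma},\qquad\sum_ja_jz_j^2=1,\qquad\sum_j(-1)^ja_jz_j^2=0.$$
The required measures are
$$\alpha_0=\sum_{j\text{ even}}a_j(\delta_{z_j}+\delta_{-z_j}),\qquad\beta_0=e^{-\sigma}\delta_0+\sum_{j\text{ odd}}a_j(\delta_{z_j}+\delta_{-z_j}).\qquad∎$$

*Proof of Theorem 6.1.* Take $\delta=1/2$, and fix small constants $\gamma,\eta>0$. We only use $m=\Theta(n/\ln\min\{s,n\})$. For such $m$ and large $n$, the pair $(m,s)$ is admissible and $m\le n/2$. Also, $k=(1-o(1))\ln\min\{s,n\}$ and $\zeta\to0$.

*Upper bound.* Fix $\sigma>\ln(1/2\epsilon)$, and define
$$G(z)=\tfrac12e^{-\sigma}A\big(\sqrt{z^2-1}\big)\operatorname{sinc}(\eta z)^4.$$
Since $A$ is even, $G$ is entire. It has exponential type at most $\sigma+4\eta$ and is integrable on $\mathbb R$. By the Paley–Wiener theorem, $\hat G$ is bounded and supported on $|\omega|\le\sigma+4\eta$.

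We have $G(0)=1$, and $|G(z)|\le e^{-\sigma}z^2/2$ for real $|z|\ge1$. So $\sum_iG(\sqrt{np_i})$ is within $e^{-\sigma}n/2$ of the number of zero entries of $p$.

Put $B=n(\sigma+4\eta)^2/4$. If $d_B(p,q)\le\zeta$, then (1) and Fourier inversion show that these sums for $p$ and $q$ differ by $O(\zeta n)$. The support sizes therefore differ by at most $(e^{-\sigma}+o(1))n\le2\epsilon n$.

Run Algorithm 1 with $(1-\gamma)mk\ge B$. Consider all permitted $q$ with $|S_q-\tilde S|\le\zeta/2$ on $(0,B]$, and output the midpoint of their largest and smallest support sizes. By Theorem 3.1, the error is at most $\epsilon n$ with probability at least $9/10$.

*Lower bound.* Fix $0<\sigma<\ln(1/2\epsilon)$. Take $\eta<\min\{\sigma,\gamma/40\}$ small enough that $(1-\eta)e^{-\sigma}>2\epsilon$. Modify both measures of Lemma 6.2 in three steps.

1. Multiply by $\operatorname{sinc}(\eta z/Q)^Q$. The transforms still agree on $|\omega|\le\sigma-\eta$. This factor lies in $[0,1]$, equals one at zero, and tends to one pointwise. The second moments are therefore $1-o(1)$.
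2. Move the mass at $|z|>Q^2$ to the origin. Its second moment is at most $(\eta Q)^{-Q}$, which is negligible.
3. Divide all positions by $\sqrt n$ and multiply all masses by $(1-\eta)n$.

Call the results $\alpha$ and $\beta$. Their total masses are equal and at most $(1-\eta)n$. Let $m$ be the largest integer with
$$4(1+\gamma/2)\,m\ln\min\{s,n\}\le(\sigma-\eta)^2n.$$
Then Lemma 4.3 applies with $v$ empty.

All nonzero entries of $w^\alpha$ and $w^\beta$ are at least $1/n$, because $m\le n/2$. By part (i) of the lemma, each vector has sum at most one with probability at least $99/100$. In that case normalization preserves the lower bound $1/n$.

The two support sizes are binomial, and their means differ by $((1-\eta)e^{-\sigma}-o(1))n$. Each is within $o(n)$ of its mean with probability $1-o(1)$. An estimator with error $\epsilon n$ would therefore distinguish the two sources, contradicting part (ii).

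In both bounds, let $\gamma,\eta\to0$ and $\sigma\to\ln(1/2\epsilon)$. ∎
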